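# A Short Proof of the Alphabet-Size Gap in Autoregressive Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterating a next-token rule produces a trajectory, and learning its last token can be harder when the earlier tokens are hidden. The paper *Hidden Routing* measures this effect over a $K$-token alphabet. A base class of Littlestone dimension $d$ has $M$-step endpoint dimension $O(d\log(KM))$, and a shared-address class reaches $d\lfloor\log_2(K-2)\rfloor$ in two steps while its trajectory dimension stays at $d$. We give short, self-contained proofs of both statements. The upper bound comes from one induction on the endpoint tree, which closes because $1/\sqrt2+1/4<1$. It uses no Sauer–Shelah lemma and slightly improves the constant. The base and trajectory dimensions of the shared-address class are bounded by following one path of nonzero labels. The same path argument shows that $\Theta(d\log(KM))$ is the worst-case rate for all $d\ge1$ and $K,M\ge2$.

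## 1 Introduction

A class of next-token rules gives rise to two further classes. One maps a prompt to the whole generated trajectory, and the other maps it to the final token (Joshi et al., 2025). Their Littlestone dimensions are their optimal deterministic mistake bounds (Littlestone, 1988; Daniely et al., 2015), so comparing the two measures the cost of hiding intermediate tokens.

*Hidden Routing* (Anonymous, n.d.), cited below as HR, proves that after two steps this cost is a factor of order $\log K$ in the worst case. The result combines a universal upper bound (HR, Theorem 3.3) with the exact dimensions of an explicit class (HR, Theorem 4.1). We reprove both at full strength, for the same class, using only the definitions.

This paper makes three contributions.

1. **The upper bound by one induction.** HR expand the endpoint tree into a $K$-ary tree of token queries, prove a multiclass Sauer–Shelah lemma for it, estimate a binomial sum, and solve an implicit inequality for the depth. We replace these four steps by an induction on the original tree, whose conclusion is already explicit in the depth.
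2. **The exact dimensions by one path.** HR classify the label fibers of every product subclass, first for tokens and then for trajectories, and induct on the number of unresolved blocks. We use one observation for both classes: a nonzero label reveals an address.
3. **Joint tightness without thresholds.** HR obtain the rate $\Theta(d\log(KM))$ for large $d$ and $M\ge M_\star(d)$ by importing a separate binary construction. A change of address encoding lets the path argument cover all $d\ge1$ and $K,M\ge2$.

Section 3 states the upper bound, and Section 4 states the separation. Appendices A and B contain their complete proofs. Appendix C proves the third item, which the other two do not use.

## 2 Related Work

Earlier work supplies both the setting and the ideas from which our proofs are assembled.

**Autoregressive learning.** Joshi et al. (2025) introduced the model, Hanneke et al. (2026) classified its PAC rates, and Doron-Arad et al. (2026) developed its online version. For binary alphabets, the last paper proves an $O(d\log(dM))$ endpoint bound and an $\Omega(d\log M)$ lower bound for large $M$. The alphabet gap and the shared-address class are due to HR.

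**Path counting.** The upper bounds of Doron-Arad et al. and HR apply a Sauer–Shelah lemma for trees (see Bhaskar, 2017) to an expanded tree. Ghazi et al. (2020) use a covering version of that lemma for Boolean combinations of classes. We also count realized paths, but only in the endpoint tree.

**Dimension descent.** Our reference rule is the predictor of Littlestone's (1988) Standard Optimal Algorithm. Covering the hypotheses that disagree with it by subclasses of smaller dimension is a known device. For example, *Shattering, Stars, and Thresholds* (2026, Section 3.5) uses it to bound the size of a class. Our inductive bound is exponential in the dimension, like the weights that Auer and Long (1999) and Geneson and Tang (2024) assign to copies of a learner when studying compositions and delayed feedback. Geneson and Tang also split a copy according to one position and one alternative label, as we split a class. The induction below needs no learners, votes, or weight updates.

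**Address arguments.** HR's proof rests on the fact that some branch of each split fixes an address, and their explicit trajectory learner predicts zero until it sees one. Our path argument applies this idea directly to a shattered tree. Storing an address in the position of a single nonzero token, as in Appendix C, follows the dimension-one classes of Doron-Arad et al., which they attribute to a private communication.

## 3 Induced Classes and a General Bound

We first fix notation and then state the upper bound.

### 3.1 Rollouts and Induced Classes

Let $\Sigma$ be an alphabet of size $K\ge2$, let $M\ge1$, and write $[m]=\{1,\dots,m\}$. A generator is a map $f:\Sigma^*\to\Sigma$. Its rollout from $x\in\Sigma^*$ is

$$z_0=x,\qquad y_t=f(z_{t-1}),\qquad z_t=z_{t-1}y_t\qquad(t\in[M]).$$

Put $f^{\mathsf{e2e},M}(x)=y_M$ and $f^{\mathsf{CoT},M}(x)=(y_1,\dots,y_M)$. As $f$ ranges over a base class $\mathcal F$, these maps form the endpoint class $\mathcal F^{\mathsf{e2e},M}$ and the trajectory class $\mathcal F^{\mathsf{CoT},M}$. Both equal $\mathcal F$ when $M=1$.

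### 3.2 Dimensions and the Envelope

A *Littlestone tree* is a complete binary tree with an input at each internal node and distinct labels on the two edges leaving that node. A function *realizes* a root-to-leaf path if it maps each input on the path to the label of the edge taken. A class $\mathcal H$ *shatters* the tree if every path is realized by some member. The largest shattered depth is $\mathrm{Ldim}(\mathcal H)$, and we set $\mathrm{Ldim}(\emptyset)=-1$. Write $\mathcal H_{w=c}=\{h\in\mathcal H:h(w)=c\}$.

The Natarajan dimension $\mathrm{Ndim}(\mathcal H)$ is the largest number of inputs that can each be given two distinct labels so that $\mathcal H$ realizes every choice of one label per input. Querying such inputs in order gives a shattered tree, and different paths need different functions. Hence, for finite nonempty $\mathcal H$,

$$\mathrm{Ndim}(\mathcal H)\le\mathrm{Ldim}(\mathcal H)\le\log_2|\mathcal H|.\tag{1}$$

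The envelope $\mathfrak E_M(d,K)$ is the supremum of $\mathrm{Ldim}(\mathcal F^{\mathsf{e2e},M})$ over nonempty base classes with $\mathrm{Ldim}(\mathcal F)\le d$.

### 3.3 The Bound on Endpoint Dimension

**Theorem 3.1 (End-to-End Bound).** *Let $K\ge2$ and $M\ge1$, and let $\mathcal F$ be a nonempty base class with $d=\mathrm{Ldim}(\mathcal F)<\infty$. Then*

$$\mathrm{Ldim}(\mathcal F^{\mathsf{e2e},M})\le 2d\log_2\big(4(K-1)M\big).$$

The right side is $0$ when $d=0$ and is strictly less than $2d\log_2(2e(K-1)M)$ otherwise. The theorem therefore implies Theorem 3.3 of HR.

*Proof sketch.* Roll out a reference rule from the root of the tree. The generators that follow it all enter the same subtree, and the others lie in $(K-1)M$ subclasses of smaller dimension. Thus either the depth or the dimension drops. Appendix A gives the induction.

## 4 The Tight Alphabet Separation

The matching lower bound stores an $r$-bit address in one hidden token and releases one bit of it at the endpoint.

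### 4.1 The Shared-Address Class

We recall HR's construction. Fix $d\ge1$ and $K\ge4$, and put $r=\lfloor\log_2(K-2)\rfloor$ and $B=\{0,1\}^r$. The alphabet contains $0$, $1$, and a separate routing token $a_s$ for each address $s\in B$. Choose a set $X_0$ of $dr$ distinct words $x_{b,j}$, indexed by a block $b\in[d]$ and a coordinate $j\in[r]$, that have a common length $L$ and end in $1$. We call these words *prompts*. For $\theta\in B^d$, define

$$f_\theta(w)=\begin{cases}a_{\theta_b},&w=x_{b,j},\\ \beta,&w=x_{b,j}\,a_{\theta_b}\,\beta^n\text{ with }\beta=(\theta_b)_j\text{ and }n\ge0,\\ 0,&\text{otherwise,}\end{cases}\tag{2}$$

and let $\mathcal F=\{f_\theta:\theta\in B^d\}$.

### 4.2 Exact Dimensions

**Theorem 4.1 (Tight Alphabet Gap; HR, Theorem 4.1).** *For all $d\ge1$ and $K\ge4$, this class has the following properties.*

1. *$|\mathcal F|=2^{dr}$ and $\mathrm{Ldim}(\mathcal F)=\mathrm{Ndim}(\mathcal F)=d$. The same holds for $\mathcal F^{\mathsf{e2e},1}=\mathcal F$.*
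2. *For $M\ge2$, the class $\mathcal F^{\mathsf{e2e},M}$ is $\{0,1\}$-valued, its restriction to $X_0$ is $\{0,1\}^{X_0}$, and both of its dimensions equal $dr$.*
3. *For $M\ge1$, both dimensions of $\mathcal F^{\mathsf{CoT},M}$ equal $d$.*

*Proof sketch.* Every node of a shattered trajectory tree has an edge not labeled $0^M$. Taking it fixes the address of a new block, which can happen at most $d$ times. The endpoints on $X_0$ are the $dr$ bits of $\theta$. Appendix B gives the details.

### 4.3 Worst-Case Consequences

**Corollary 4.2.** *For $d\ge1$, $K\ge4$, and $M\ge2$,*

$$d\lfloor\log_2(K-2)\rfloor\le\mathfrak E_M(d,K)\le2d\log_2\big(4(K-1)M\big).$$

*In particular, $\frac d3\log_2K<\mathfrak E_2(d,K)<6d\log_2K$.*

*Proof.* The display combines Theorems 3.1 and 4.1. For the last statement, use $K<2^{r+1}+2\le2^{3r}$ and $8(K-1)<K^3$. ∎

Spreading the address over all $M-1$ hidden tokens gives tightness in both parameters.

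**Proposition 4.3 (Joint Envelope).** *For $d\ge1$ and $K,M\ge2$,*

$$\mathfrak E_M(d,K)\ge d\big\lfloor\log_2\big(1+(K-1)(M-1)\big)\big\rfloor.$$

*Consequently, $\frac d3\log_2(KM)<\mathfrak E_M(d,K)<4d\log_2(KM)$.*

The proof is in Appendix C. The class used there depends on $M$, as the definition of the envelope permits.

## 5 Conclusion

The alphabet gap rests on two elementary facts. A generator can leave a reference trajectory in only $(K-1)M$ ways, each of which lowers the base dimension. In the shared-address class, any nonzero trajectory fixes an address. Since the class is unchanged, HR's further results on its learning rates and finite-state realization are unaffected, and we have not repeated their proofs.

## References

Anonymous. Hidden routing: A tight alphabet-size gap in autoregressive online learning. Manuscript under review, n.d.

Peter Auer and Philip M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36:147–181, 1999.

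Siddharth Bhaskar. Thicket density. arXiv:1702.03956, 2017.

Amit Daniely, Sivan Sabato, Shai Ben-David, and Shai Shalev-Shwartz. Multiclass learnability and the ERM principle. *Journal of Machine Learning Research*, 16:2377–2404, 2015.

Ilan Doron-Arad, Idan Mehalel, and Elchanan Mossel. A theory of online learning with autoregressive chain-of-thought reasoning. arXiv:2605.06819, 2026.

Jesse Geneson and Linus Tang. Bounds on the price of feedback for mistake-bounded online learning. arXiv:2401.05794, 2024.

Badih Ghazi, Noah Golowich, Ravi Kumar, and Pasin Manurangsi. Near-tight closure bounds for Littlestone and threshold dimensions. arXiv:2007.03668, 2020.

Steve Hanneke, Idan Mehalel, and Shay Moran. Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.

Nirmit Joshi, Gal Vardi, Adam Block, Surbhi Goel, Zhiyuan Li, Theodor Misiakiewicz, and Nathan Srebro. A theory of learning with autoregressive chain of thought. In *Conference on Learning Theory*, pp. 3161–3212, 2025.

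Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

*Shattering, stars, and thresholds.* arXiv:2612.37345, 2026.

## A Proof of the General Upper Bound

*Proof of Theorem 3.1.* Put $A=(K-1)M$. For a base class $\mathcal G$ and a Littlestone tree $T$ of depth $q$, let $N(\mathcal G,T)$ be the number of paths of $T$ realized by $\mathcal G^{\mathsf{e2e},M}$. We show by induction on $q+k$, for integers $q\ge0$ and $k\ge-1$, that

$$\mathrm{Ldim}(\mathcal G)\le k\quad\Longrightarrow\quad N(\mathcal G,T)\le2^{q/2}(4A)^k.\tag{3}$$

This suffices. If $\mathcal F^{\mathsf{e2e},M}$ shatters $T$, then $2^q\le2^{q/2}(4A)^d$, so $q\le2d\log_2(4A)$.

Statement (3) is trivial if $\mathcal G$ is empty or $q=0$, so assume $k\ge0$ and $q\ge1$. For each word $w$, at most one token $c$ has $\mathrm{Ldim}(\mathcal G_{w=c})=k$. Otherwise, joining two shattered trees under the root $w$ would give depth $k+1$. Let $g(w)$ be this token, or any token if there is none.

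Roll out $g$ from the input at the root of $T$, and let $z_0,\dots,z_{M-1}$ be the contexts it reads. Split $\mathcal G$ into two parts.

- The generators that agree with $g$ on all these contexts share its rollout, and hence its endpoint at the root. All paths they realize enter one subtree of depth $q-1$. By induction, they realize at most $2^{(q-1)/2}(4A)^k$ paths.
- Every other generator lies in one of the $A$ classes $\mathcal G_{z_t=c}$ with $0\le t<M$ and $c\ne g(z_t)$. Each has dimension at most $k-1$, so by induction it realizes at most $2^{q/2}(4A)^{k-1}$ paths of $T$.

Adding these counts gives

$$N(\mathcal G,T)\le\Big(\frac1{\sqrt2}+\frac14\Big)2^{q/2}(4A)^k<2^{q/2}(4A)^k.\qquad∎$$

## B Proof of the Shared-Address Separation

*Proof of Theorem 4.1.* Fix $M\ge1$ and an input $x$. If $x$ does not begin with a prompt, then neither does any word $x0^t$, because prompts end in $1$. Its trajectory is therefore $0^M$ for every $\theta$. If $x$ begins with $x_{b,j}$, call $b$ its block. In this case,

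> $(\ast)$ the trajectory from $x$ depends only on $\theta_b$, and it determines $\theta_b$ unless it is all zero.

Indeed, every context begins with $x_{b,j}$, so rule (2) consults only $\theta_b$. If the rule ever emits a nonzero token, then letter $L+1$ of $z_M$ is $a_{\theta_b}$.

**Trajectory and base classes.** In a tree shattered by $\mathcal F^{\mathsf{CoT},M}$, walk down from the root, always taking an edge not labeled $0^M$. The path is realized, so each input on it has a block, and by $(\ast)$ the edge taken fixes that block's address. No block occurs twice: at its second occurrence, all generators consistent with the path so far would give the same trajectory, leaving one edge unrealized. Hence the depth is at most $d$.

Conversely, two different addresses give two different trajectories at $x_{b,1}$, and the $d$ addresses can be chosen independently. The Natarajan dimension is therefore at least $d$. By (1), this proves part 3. Taking $M=1$ gives the dimensions in part 1.

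**Endpoint class.** Let $M\ge2$. If $x$ begins with a prompt, then $z_{M-1}$ is longer than $L$, so (2) makes $y_M$ a bit. All other inputs have endpoint $0$. By (2) again,

$$f_\theta^{\mathsf{e2e},M}(x_{b,j})=(\theta_b)_j.$$

Thus the $2^{dr}$ parameters realize the $2^{dr}$ binary labelings of $X_0$. It follows that $|\mathcal F|=|\mathcal F^{\mathsf{e2e},M}|=2^{dr}$ and $\mathrm{Ndim}(\mathcal F^{\mathsf{e2e},M})\ge dr$. By (1), both endpoint dimensions equal $dr$. ∎

## C Proof of the Joint Envelope

*Proof of Proposition 4.3.* Name two tokens $0$ and $1$. Exactly $n=1+(K-1)(M-1)$ words of length $M-1$ have at most one nonzero letter. Put $r=\lfloor\log_2n\rfloor\ge1$, and assign distinct such words $c_s$ to the addresses $s\in\{0,1\}^r$. Choose $dr$ distinct prompts $x_{b,j}$ of a common length $L$.

For $\theta\in(\{0,1\}^r)^d$, let $f_\theta$ continue each prompt $x_{b,j}$ along the word

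$$u_{b,j}=x_{b,j}\,c_{\theta_b}\,(\theta_b)_j.$$

That is, on a proper prefix of $u_{b,j}$ of length at least $L$, it outputs the next letter. On all other words it outputs $0$. The $M$-step endpoint at $x_{b,j}$ is $(\theta_b)_j$, so the endpoint dimension is at least $dr$.

If $w$ does not begin with a prompt, then $f_\theta(w)=0$. If $w$ begins with $x_{b,j}$, then $f_\theta(w)$ depends only on $\theta_b$. When this value is nonzero, the word $wf_\theta(w)$ either contains all of $c_{\theta_b}$ or ends at the only nonzero letter of $c_{\theta_b}$, according to its length. In both cases it determines $\theta_b$. So $(\ast)$ holds for one-step trajectories, and the walk in Appendix B bounds the base dimension by $d$. This proves $\mathfrak E_M(d,K)\ge dr$.

Finally, $2n-KM=(K-2)(M-2)\ge0$, so $KM\le2n<2^{r+2}\le2^{3r}$, which gives the lower rate. The upper rate follows from Theorem 3.1 and $4(K-1)M\le K^2M<(KM)^2$. ∎
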